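# The Compact Groups on Which the Synchronous Velocity-Aided Attitude Observer Converges Almost Globally

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronous observer of van Goor, Hamel and Mahony for inertial Velocity-Aided Attitude (VAA) converges almost globally under persistent excitation. Its equations make sense when $\mathbf{SO}(3)$ is replaced by any compact connected group of orthogonal matrices, and this paper determines exactly which groups keep the guarantee. Suppose that the velocity states are initialised at the measured velocity. Then the observer converges from almost every attitude, on every bounded, uniformly continuous and persistently exciting trajectory, if and only if the group is a product of factors of two kinds. These are the classical groups $\mathbf{SO}(d)$, $\mathbf U(d)$, $\mathbf{Sp}(d)$, and the three block-diagonal subgroups of $\mathbf{SU}(3)$, each acting on its own subspace by copies of its standard blocks. If all factors are classical, no initialisation is needed. For every other group, and every choice of the two scalar gains, there is a smooth periodic trajectory that excites all directions and on which an open set of initial estimates never converges.

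## 1 Introduction

The main attraction of geometric attitude observers is that they converge from almost any initial estimate. Mahony et al. (2008) proved this for the complementary filter on $\mathbf{SO}(3)$. Trumpf et al. (2012) treated time-varying reference vectors, and Yi et al. (2022) weakened the excitation required by using a different design. For inertial VAA, van Goor et al. (2023a) introduced an auxiliary state that turns the velocity measurement into one time-varying reference vector. Their design has since been carried over to inertial navigation (van Goor et al., 2023b) and landmark-inertial SLAM (Saha et al., 2026).

The theory behind these designs is much more general than their convergence proofs. Gradient observers (Lageman et al., 2010) and synchronous architectures (van Goor and Mahony, 2021, 2025) are formulated on general Lie groups. In that generality, global conclusions depend on hypotheses about a cost function or correction term that the designer must verify. The almost-global results above all use calculations specific to three-dimensional rotations. It is natural to ask which groups really have the property.

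Several related results are known. Dynnikov and Veselov (1997) integrated the gradient flows of fixed linear functions on the classical groups as Riccati equations. Gorodski and Thorbergsson (2003) classified the irreducible representations with taut orbits, a condition on the critical points of fixed distance functions. In synchronisation problems, stable false equilibria occur on rings of oscillators (Wiley et al., 2006) and on more general manifolds (Sarlette and Lageman, 2010; Markdahl, 2018). These results concern fixed costs. An observer follows a cost that changes with the motion of the vehicle, and the stability of such a flow is not determined by the critical points of the frozen costs.

This paper classifies all compact connected groups, in all faithful orthogonal representations, for which the observer of van Goor et al. (2023a) converges almost globally on every exciting trajectory. The list contains the classical groups and exactly three exceptional factors. For those three, convergence is proved when the velocity error starts at zero, which can be arranged from the first measurement. Outside the list, the observer is still locally exponentially stable, but no choice of its gains prevents it from locking onto a false attitude. To the author's knowledge, this is the first classification of its kind.

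The proofs borrow the Riccati structure of Dynnikov and Veselov, the density method of Rantzer (2001), and the twisted states of oscillator rings. The new ingredients are densities that work for all excitations at once, and two constructions in which time variation creates a false lock.

## 2 Preliminaries

Matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and its norm $\|\cdot\|$. Throughout, $G\subset\mathbf{SO}(n)$ is a compact connected group with Lie algebra $\mathfrak g$. Gradients and null sets refer to the induced bi-invariant metric. The orthogonal projector onto a subspace $\mathcal A$ of matrices is written $\mathbb P_{\mathcal A}$. The letters $C,\kappa$ denote positive constants that do not depend on time and may change between lines.

Fix a maximal torus $T\subset G$ with Lie algebra $\mathfrak t$. Then
$$\mathbb R^n=V_0\oplus\bigoplus_\lambda V_\lambda ,$$
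where $X\in\mathfrak t$ vanishes on $V_0$ and acts on $V_\lambda$ as $\lambda(X)J_\lambda$ for a complex structure $J_\lambda$. The nonzero linear forms $\lambda$ are the *weights*, and they are counted up to sign. They generate the character lattice $L$ of $T$. A set of weights is *saturated* if the lattice it generates is the intersection of its real span with $L$. This holds exactly when its common kernel in $T$ is connected. Write $\lambda^\sharp\in\mathfrak t$ for the vector dual to $\lambda$, and $\Pi_\lambda$ for the orthogonal projector onto $V_\lambda$ divided by $\dim V_\lambda$.

The following facts are standard; for the Lie theory, see Bourbaki (2005).

- Every element of $\mathfrak g$ is conjugate into $\mathfrak t$. Centralisers of subtori are connected, and $T$ is its own centraliser. If $T$ normalises a closed connected subgroup $H$, then $T\cap H$ is a maximal torus of $H$.
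- Each root $\alpha$ lies in $L$. Its reflection $r_\alpha$ permutes the weights, and $\lambda-r_\alpha\lambda\in\mathbb Z\alpha$. The lattice, roots and reflections determine $G$ up to isomorphism. An irreducible complex representation is determined by its highest weight.
- A unital algebra of real matrices that is closed under transposition is an orthogonal direct sum of algebras $\mathbb K^{d\times d}$, with $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$, each acting on copies of $\mathbb K^d$.

**Definition 2.1.** A *classical factor* is $\mathbf{SO}(d)$, $\mathbf U(d)$ or $\mathbf{Sp}(d)$, with $d\ge1$, acting on one or more copies of $\mathbb R^d$, $\mathbb C^d$ or $\mathbb H^d$ respectively. An *exceptional factor* is one of the block-diagonal groups
$$\mathbf{SU}(3),\qquad \mathbf S(\mathbf U(2)\times\mathbf U(1)),\qquad \mathbf S(\mathbf U(1)^3),$$
acting on one or more copies of each of its blocks of $\mathbb C^3$. The group $G$ is *admissible* if $\mathbb R^n$ is an orthogonal sum of subspaces and $G$ is the direct product of classical or exceptional factors, one acting on each subspace.

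The factor $\mathbf{SO}(1)$ accounts for directions that $G$ leaves fixed.

## 3 Problem Description

Consider an attitude $R\in G$ and a velocity $v\in\mathbb R^n$ with dynamics
$$\dot R=R\Omega,\qquad \dot v=Ra+g. \tag{1}$$
The continuous inputs $\Omega\in\mathfrak g$ and $a\in\mathbb R^n$ are measured, as is $v$. The constant $g\in\mathbb R^n$ is known.

A trajectory is called *exciting* if $v$ and $Ra$ are bounded, $Ra$ is uniformly continuous, and there are $\mu,\delta>0$ such that
$$\max_{\tau\in[t,t+\delta]}|(Q-I)R(\tau)a(\tau)|\ge\mu\|Q-I\|\qquad\text{for all }Q\in G,\ t\ge0. \tag{2}$$
Replacing $R$ by $QR$ changes $\dot v$ by $(Q-I)Ra$, so (2) says that attitudes are uniformly distinguishable. For $\mathbf{SO}(3)$ it is the excitation condition of van Goor et al. (2023a). The problem is to find all groups for which their observer converges almost globally on every exciting trajectory.

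## 4 Observer Analysis

### 4.1 Equivariant Observer Architecture

Let $\hat R\in G$ and $\hat v,z\in\mathbb R^n$, and write $p=v-z$ and $\hat p=\hat v-z$. For gains $k,c>0$, the observer is
$$
\begin{aligned}
\dot{\hat R}&=\hat R\Omega+\Delta\hat R, &\qquad \dot z&=g+k(v-z),\\
\dot{\hat v}&=\hat Ra+g+\Delta\hat p+k(v-\hat v), & \Delta&=2c\,\mathbb P_{\mathfrak g}(p\hat p^\top).
\end{aligned}\tag{3}
$$
On $\mathbf{SO}(3)$ one has $\Delta=c(\hat p\times p)^\times$, and (3) is exactly the observer of van Goor et al. (2023a). Its synchronous error has components
$$E=R\hat R^\top,\qquad v_E=p-E\hat p .$$
The variables $(E,v_E,z)$ are coordinates for the observer state. The initialisation $\hat v(0)=z(0)=v(0)$ gives $v_E(0)=0$ for every $\hat R(0)$.

**Lemma 4.1.** *The errors satisfy*
$$\dot p=Ra-kp,\qquad \dot v_E=-kv_E,\qquad \dot E=-2c\,E\,\mathbb P_{\mathfrak g}\big(p(p-v_E)^\top E\big). \tag{4}$$
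*When $v_E=0$, the last equation is*
$$\dot E=\operatorname{grad}f_{S(t)}(E),\qquad f_S(E)=\operatorname{tr}(SE), \tag{5}$$
*with $S=2c\,pp^\top$.*

*Proof.* Equations (1) and (3) give the equation for $p$, together with $\dot E=-E\Delta$ and $\dot{\hat p}=\hat Ra+\Delta\hat p-k\hat p$. Hence $\frac{d}{dt}(E\hat p)=Ra-kE\hat p$, and (4) follows. For symmetric $S$, the gradient of $f_S$ is $E\,\mathbb P_{\mathfrak g}(E^\top S)=-E\,\mathbb P_{\mathfrak g}(SE)$. ∎

In particular, once $z(0)$ and $v_E(0)$ are fixed, the signals $p$ and $v_E$ do not depend on $E(0)$.

### 4.2 Classification

**Theorem 4.2.** *Let $G\subset\mathbf{SO}(n)$ be compact and connected. Fix any $g\in\mathbb R^n$ and $k,c>0$, and consider the observer (3).*

1. *On every exciting trajectory and for every $z(0)$, the equilibrium $(E,v_E)=(I,0)$ is locally exponentially stable.*
2. *Suppose that $G$ is admissible. On every exciting trajectory, for every $z(0)$ and for $v_E(0)=0$, one has $E\to I$ and $\hat v-v\to0$ for almost every $E(0)$. If all factors are classical, this holds for every $v_E(0)$, and the failing values of $E(0)$ lie in a proper algebraic subset of $G$.*
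3. *Suppose that $G$ is not admissible. There is a smooth periodic exciting trajectory, on which the values of $Ra$ span $\mathbb R^n$, such that*
$$\liminf_{t\to\infty}\|E(t)-I\|>0$$
*for an open set of initial observer states. This set contains states with any prescribed $z(0)$ and $v_E(0)$.*

*Proof.*

*Proof of item 1).* Near the identity write $E=e^X$ with $X\in\mathfrak g$, and put $\mathcal L=\frac12\|X\|^2$. For small $X$ one has $p^\top Xe^{-X}p\ge\frac34|Xp|^2$ and $|Ep-p|\le|Xp|$. Therefore
$$\dot{\mathcal L}=-\langle X,\Delta\rangle=-2c\,p^\top Xe^{-X}(p-v_E)\le-c|Ep-p|^2+2c|v_E|^2 .$$
Small errors thus remain small. Lemma A.1 then gives $\mathcal L(t+\delta')\le(1-\kappa)\mathcal L(t)+C|v_E(t)|^2$, which proves the claim.

*Proof of item 2).* Equation (4) splits along the factors of $G$, and each factor inherits (2). Also $\hat v-v=E^\top(p-v_E)-p$, so it suffices to prove $E\to I$. Exceptional factors are treated in Lemma A.2.

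Suppose that all factors are classical, and let $v_E(0)$ be arbitrary. Then $\mathfrak g$ is the skew part of a unital algebra $\mathcal A\supset G$ that is closed under transposition. The projector $\mathbb P_{\mathcal A}$ commutes with transposition and with multiplication by elements of $\mathcal A$. Thus (4) is the Riccati equation
$$\dot E=M^\top-EME,\qquad M=c\,\mathbb P_{\mathcal A}\big(p(p-v_E)^\top\big). \tag{6}$$
Here $M=M_0+O(|v_E|)$, where $M_0=c\,\mathbb P_{\mathcal A}(pp^\top)$ is symmetric.

Define $Y$ by $\dot Y=MEY$ and $Y(0)=I$, and put $U=EY$. Then $\dot U=M^\top Y$ and $\dot Y=MU$, so $U(t)$ and $Y(t)$ are affine functions of $E(0)$. Consequently
$$F_t:=e^{-\int_0^t\operatorname{tr}M_0}\det(U+Y)=D(t)\det(I+E(t))$$
is a polynomial of degree at most $n$ in $E(0)$, where
$$\log D(t)=\int_0^t\operatorname{tr}(ME-M_0)\,d\tau=\int_0^t\Big(-\frac c2|Ep-p|^2+O(|v_E|)\Big)d\tau .$$
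Since $\frac d{dt}(U+Y)=\big(M_0(I+E)+O(|v_E|)\big)Y$, Jacobi's formula gives $|\dot F_t|\le C|v_E|D(t)$. Moreover $D(t')\le CD(t)$ for $t'\ge t$. Hence $F_t$ converges uniformly on $G$ to a polynomial function $F_\infty$, and
$$|F_\infty-F_t|\le Ce^{-kt}D(t).$$

For large $t_0$, the solution with $E(t_0)=I$ has $F_{t_0}=2^nD(t_0)$, and so has $F_\infty\ne0$. The zero set of $F_\infty$ is therefore a proper algebraic subset of $G$, and it is null because $G$ is connected. Outside this set $D$ is bounded away from zero, so $\int_0^\infty|Ep-p|^2dt<\infty$. Lemma A.1 gives $E\to I$.

*Proof of item 3).* Call a nonempty compact set $N\subset G\setminus\{I\}$ a *trap* if the flow of (5) over some finite interval maps $N$ into its interior, for some piecewise continuous positive semidefinite $S(t)$. This property survives uniformly small changes of the flow map.

*Step 1: a group without a trap is admissible.* Suppose that $G$ has no trap. By Lemma A.4, every set of weights is saturated, and every minimal dependent set is a *triple*: it consists of three weights with $\lambda_1+\lambda_2+\lambda_3=0$ after a choice of signs.

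Distinct triples are disjoint. Indeed, if two triples shared $\lambda$ and $\lambda'$, then $\lambda+\lambda'$ and $\lambda-\lambda'$ would both be weights, and this pair is not saturated. If they shared exactly one weight, the other four would be dependent. These four would contain a triple, which would share two weights with one of the original triples. Since minimal relations span all relations, the spans of the triples and of the remaining individual weights form a direct sum.

Fix a triple. A reflection cannot send it to another triple, because $r_\alpha-1$ has rank one. Every reflection therefore preserves both the span of this triple and the span of all other weights. Each root lies in one of these spans, and its reflection fixes the other. This splits $\mathfrak g$ into ideals $\mathfrak g'\oplus\mathfrak g''$, with $\mathfrak g'$ of rank two.

Each irreducible constituent of $\mathbb C^n$ is a tensor product of representations of these ideals. No weight has nonzero components in both spans, so one tensor factor is trivial. Thus $G=G'\times G''$, acting on complementary orthogonal subspaces. Neither factor has a trap, since its product with the other factor would be a trap for $G$.

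The lattice of $G'$ is generated by the triple. A reflection of the hexagon $\{\pm\lambda_j\}$ exchanges some $\lambda_i$ with $\pm\lambda_j$, where $i\neq j$, and $\lambda_i\mp\lambda_j$ is primitive in the lattice. Every root of $G'$ is therefore of the form $\lambda_i-\lambda_j$ or $\pm\lambda_l$. Lemma A.5 excludes the second form.

It follows that $G'$ has zero, one or three pairs of roots $\lambda_i-\lambda_j$. It is then one of the three block-diagonal subgroups of $\mathbf{SU}(3)$, with diagonal characters $\lambda_j$. The irreducible representations with highest weight among the $\pm\lambda_j$ are the blocks of $\mathbb C^3$ and their duals. Hence $G'$ is an exceptional factor.

After all triples are removed in this way, the weights of the remaining group are independent. Its torus algebra consists of all sums $\sum x_\lambda J_\lambda$, and so is closed under odd powers. By conjugation, so is its Lie algebra. By the Poincaré–Birkhoff–Witt theorem and polarisation, the unital algebra generated by a Lie algebra of matrices is spanned by powers of its elements. The skew part of this algebra is spanned by the odd powers, and hence equals the Lie algebra. The remaining group is therefore a product of classical factors, and $G$ is admissible.

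*Step 2: a trap is realised by a trajectory.* Let $N$ be a trap, and rescale its interval to $[0,1]$. By approximation in $L^1$, assume that $S=\sum_{j=1}^nb_jb_j^\top$ is positive definite, where the $b_j$ are vector-valued trigonometric polynomials of period one. For an integer $\ell$, put
$$q(s)=\sqrt2\sum_{j=1}^nb_j(s)\cos(2\pi j\ell s).$$
As $\ell\to\infty$, the matrices $qq^\top$ stay bounded and their integrals converge uniformly to that of $S$. Since (5) is linear in $S$, integration by parts and Gronwall's inequality show that the flows converge uniformly. Fix $\ell$ so large that $q$ has mean zero, $\int_0^1qq^\top ds$ is positive definite, and $N$ is a trap for $qq^\top$. Set
$$p_*(t)=-g/k+(2c\tau)^{-1/2}q(t/\tau).$$
In the time $s=t/\tau$, the coefficient in (5) is $2c\tau\,p_*p_*^\top$, which tends to $qq^\top$ as $\tau\to0$. Fix $\tau$ small enough to retain the trap.

Choose $z_*$ with $\dot z_*=g+kp_*$, and define
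$$v=z_*+p_*,\qquad R=I,\qquad\Omega=0,\qquad a=\dot p_*+kp_* .$$
This is a smooth periodic solution of (1). If $b^\top a\equiv0$ for a constant vector $b$, then the periodic function $b^\top p_*$ vanishes, which forces $b=0$. The values of $a$ therefore span $\mathbb R^n$, and the trajectory is exciting.

For any $z(0)$ and $v_E(0)$, both $p-p_*$ and $v_E$ decay exponentially. The flow of (4) over $[j\tau,(j+1)\tau]$ thus maps $N$ into itself for all $j\ge j_0$, where $j_0$ is locally uniform in these initial values. The flow over $[0,j_0\tau]$ is a diffeomorphism of $G$, so the condition $E(j_0\tau)\in\operatorname{int}N$ is open and can be met. It implies $E(j\tau)\in N$ for all $j\ge j_0$. Finally, $\|\dot E\|\le C(\|E-I\|+|v_E|)$, so Gronwall's inequality gives
$$\operatorname{dist}(I,N)\le C\big(\|E(t)-I\|+|v_E(t)|\big)$$
for all large $t$. This completes the proof. ∎

## 5 Examples

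*Irreducible actions.* If $G$ acts irreducibly, it is admissible exactly when it is $\mathbf{SO}(d)$, $\mathbf U(d)$, $\mathbf{Sp}(d)$ or $\mathbf{SU}(3)$ in its standard representation. The observer has a false lock on $\mathbf{SU}(d)$ for every $d\ge4$, on $\mathbf G_2\subset\mathbf{SO}(7)$, and on $\mathbf{Spin}(7)\subset\mathbf{SO}(8)$.

*Other measurements of a rigid body.* A faithful representation of $\mathbf{SO}(3)$ is admissible only if it consists of vectors and scalars.*The complementary filter.* Suppose that a known reference $p(t)$ is measured directly as $R^\top p$. The attitude equation of (3), with $\hat p=\hat RR^\top p$, has error dynamics (5). The same proof classifies this filter, with the conditions on $Ra$ imposed on $p$.

*Removing a false lock.* Let $\mathcal A$ be the algebra spanned by $G$, and let $\tilde G\supset G$ be the connected group whose Lie algebra is the skew part of $\mathcal A$. This is a product of classical factors. Running (3) on $\tilde G$ gives almost-global convergence on every trajectory that is exciting for $\tilde G$, including those of item 3. For $\mathbf{SU}(d)$ with $d\geq4$, it suffices to stop enforcing $\det\hat R=1$.

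## 6 Conclusion

Almost-global convergence of the synchronous VAA observer on all exciting trajectories is a restrictive property. Among compact connected groups, and with zero initial velocity error, it holds precisely for products of classical factors and three exceptional factors inside $\mathbf{SU}(3)$. Every other group has a false lock for every choice of gains. The theorem concerns the correction term in (3) and does not exclude other designs. Whether the exceptional factors also tolerate an arbitrary initial velocity error is not decided here.

## Appendix

**Lemma A.1.** *On an exciting trajectory, and for fixed $z(0)$, there are $C,\delta'>0$ such that every solution of (4) satisfies*
$$\|E(t)-I\|^2\le C\int_t^{t+\delta'}\big(|Ep-p|^2+|v_E|^2\big)d\tau .$$

*Proof.* By (4), $p$ is bounded and Lipschitz. Choose $h>0$ so that $Ra$ varies by at most $\mu/2$ on intervals of length $h$. For $Q\in G\setminus\{I\}$, put $B=(Q-I)/\|Q-I\|$, and let $\tau$ attain the maximum in (2). Since $Ra=\dot p+kp$,
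$$\frac{\mu h}2\le\Big|\int_\tau^{\tau+h}BRa\,ds\Big|\le(2+kh)\max_{[\tau,\tau+h]}|Bp| .$$
With $\delta'=\delta+h+1$, the Lipschitz bound now gives
$$\int_t^{t+\delta'}|(Q-I)p|^2ds\ge\kappa\|Q-I\|^2 .$$
Take $Q=E(t)$. Since $\mathbb P_{\mathfrak g}(pp^\top)=0$, one has $\|\dot E\|\le C(|Ep-p|+|v_E|)$. This bounds the error made by replacing $E(t)$ with $E(s)$ in the integral, and proves the lemma. ∎

**Lemma A.2.** *Let $G$ be an exceptional factor, let the trajectory be exciting, and let $v_E=0$. Then $E\to I$ for almost every $E(0)$.*

*Proof.* Regard $E$ as an element of $\mathbf{SU}(3)$. Its velocity is the orthogonal projection of the velocity (6) for the group of all block-diagonal unitary matrices. Hence
$$\dot E=\tfrac12(S-ESE)+i\operatorname{Im}\operatorname{tr}(SE)\,WE. \tag{7}$$
In this proof $S$ is a bounded positive semidefinite $3\times3$ matrix, and $W=\operatorname{diag}(w_1,w_2,w_3)$ is positive with trace one. A block that acts on $m$ components $p_1,\dots,p_m$ of $p$ contributes $\frac cm\sum p_lp_l^*$ to $S$, and has $w_j$ proportional to $1/m$.

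Let $e^{i\theta_j}$ be the eigenvalues of $E$. First-order perturbation theory (Kato, 1976, Ch. II) gives, for almost every $t$,
$$\dot\theta_j=-s_j\sin\theta_j+w_j\sum_ls_l\sin\theta_l. \tag{8}$$
The $s_j\ge0$ are the diagonal entries of $S$ in a suitable orthonormal eigenbasis that respects the blocks. The quantities $\sum s_j\sin^2(\theta_j/2)$ and $|Ep-p|^2$ are comparable.

*Step 1: reduction to a triangle.* Define subsets of $G$ by
$$\mathcal B=\Big\{|\theta_j|<\pi,\ \sum\theta_j=0\Big\},\qquad \mathcal T=\Big\{0\le\theta_j\le\pi,\ \sum\theta_j=2\pi\Big\}.$$
Then $G=\mathcal B\cup\mathcal T\cup\mathcal T^{-1}$.

In $\mathcal B$, if $\theta_1$ has the largest modulus, then $\theta_1\theta_2\le0$ and $\theta_1\theta_3\le0$. By (8), $\max|\theta_j|$ does not increase, so $\mathcal B$ is forward invariant. Along a solution in $\mathcal B$,
$$\frac d{dt}\sum\frac{\theta_j^2}{w_j}=-2\sum\frac{s_j\theta_j\sin\theta_j}{w_j}\le-\kappa|Ep-p|^2 .$$
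By Lemma A.1, every solution that enters $\mathcal B$ converges.

Put $d=\min|\theta_j|$. Along a solution that avoids $\mathcal B$, equation (8) gives $d(t)\ge e^{-Ct}d(0)$. The sets $\mathcal T$ and $\mathcal T^{-1}$ meet only where $d=0$, and inversion maps solutions of (5) to solutions. It therefore suffices to show that
$$\mathcal F=\{E(0):d(0)>0,\ E(t)\in\mathcal T\text{ for all }t\ge0\}$$
is null.

Suppose that a function $\rho\ge\kappa$ is smooth on $\mathcal T\cap\{d>0\}$ and satisfies there
$$\operatorname{div}\dot E+\tfrac d{dt}\log\rho\ge\kappa|Ep-p|^2, \tag{9}$$
where $\operatorname{div}\dot E$ is the divergence of the vector field (7). Since $I\notin\mathcal T$, Lemma A.1 gives $\int_0^t|Ep-p|^2\ge\kappa t-C$ uniformly on $\mathcal F$. Liouville's formula then yields
$$\int_{\mathcal F}\chi(E(t))\,dE(0)\le Ce^{-\kappa t}\int_{\mathcal T}\chi\rho\,dE \tag{10}$$
for every measurable $\chi\ge0$.

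*Step 2: the torus and $\mathbf{SU}(3)$.* Put $\beta=1$ for the torus and $\beta=4$ for $\mathbf{SU}(3)$. Then
$$\operatorname{div}\dot E=-\beta\sum(1-w_j)s_j\cos\theta_j .$$
For the torus this follows from (8). For $\mathbf{SU}(3)$, one has $w_j=1/3$, and (7) is the gradient of $\operatorname{Re}\operatorname{tr}(SE)$ in the metric $\operatorname{tr}X^*X$. The squares of an orthonormal basis of $\mathfrak{su}(3)$ sum to $-\frac83I$, which gives the formula.

Take $\rho=\prod\sin(\theta_j/2)^{-\beta}$, and write $y_j=\cot(\theta_j/2)\ge0$. By (8), the left side of (9) equals
$$\beta\sum_js_j\sin^2(\theta_j/2)\sum_{l\ne j}w_l(1-y_jy_l).$$
The half-angles sum to $\pi$, so $y_1y_2+y_2y_3+y_3y_1=1$. Each inner sum is thus at least $\min w_l$, and (9) holds.

On $\mathcal T$ one has $\rho\le Cd^{-\beta}$. The part of $\mathcal T$ with $d\le r$ lies within $O(r)$ of the involutions, which have codimension two in the torus and four in $\mathbf{SU}(3)$. Therefore
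$$\int_{\mathcal T\cap\{d\ge r\}}\rho\,dE\le C(1+|\log r|).$$
Apply (10) to the indicator of $\{d\ge re^{-Ct}\}$. The volume of $\mathcal F\cap\{d\ge r\}$ is then $O((1+t)e^{-\kappa t})$, and so is zero for every $r>0$.

*Step 3: $\mathbf S(\mathbf U(2)\times\mathbf U(1))$.* Let $\boldsymbol\sigma$ denote the Pauli matrices. Write the upper blocks of $E$ and $S$ as
$$e^{i\varphi}(\cos\psi\;\mathbf n\cdot\boldsymbol\sigma+i\sin\psi),\qquad s_0+\mathbf s\cdot\boldsymbol\sigma,$$
with $|\mathbf n|=1$ and $|\mathbf s|\le s_0$. The angles are $(\varphi+\psi,\ \pi+\varphi-\psi,\ \pi-2\varphi)$, so $\mathcal T$ is given by $0\le\varphi\le\psi\le\pi/2$. With $w=w_3\in(0,1)$ and $u=\mathbf s\cdot\mathbf n$, equation (7) becomes
$$
\begin{aligned}
\dot\varphi&=-w(s_0\cos\varphi\sin\psi+u\sin\varphi\cos\psi)+(1-w)s_3\sin\varphi\cos\varphi,\\
\dot\psi&=-s_0\sin\varphi\cos\psi-u\cos\varphi\sin\psi,\qquad
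\dot{\mathbf n}=\frac{\cos\varphi}{\cos\psi}(\mathbf s-u\mathbf n).
\end{aligned}\tag{11}
$$
The point $(\sin\psi,\cos\psi\,\mathbf n)\in S^3$ follows the gradient of the linear function $l=u\cos\varphi\cos\psi-s_0\sin\varphi\sin\psi$. Hence $\operatorname{div}\dot E=\partial_\varphi\dot\varphi-3l$.

Put $\xi=\sin\varphi/\sin\psi\in[0,1]$ and $\rho_0=(\cos\varphi\,\sin^{3+w}\psi)^{-1}$. Direct calculation gives
$$
\begin{aligned}
\operatorname{div}\dot E+\tfrac d{dt}\log\rho_0
&=s_0\xi(3+w\cos^2\psi)-wu\sin^2\varphi\,\frac{\cos\psi}{\cos\varphi}+(1-w)s_3\cos^2\varphi\\
&\ge2s_0\xi+(1-w)s_3\cos^2\varphi,\\
\dot\xi&=s_0(\xi^2\cos^2\psi-w\cos^2\varphi)+(1-w)\xi(u\cos\varphi\cos\psi+s_3\cos^2\varphi)\\
&\le-ws_0+2s_0\xi+(1-w)s_3\cos^2\varphi .
\end{aligned}
$$
Since $\cos\varphi=\sin(\theta_3/2)$, the density $\rho=e^{-\xi/2}\rho_0$ satisfies (9). The volume element is proportional to $\cos^2\psi\,d\varphi\,d\psi\,d\mathbf n$, so $1/\cos\varphi$ is integrable on $\mathcal T$. Apply (10) with $\chi=\sin^{3+w}\psi$, use Hölder's inequality, and integrate in time. For almost every point of $\mathcal F$ this gives
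$$\int_0^\infty\psi\,dt<\infty,\qquad\text{and hence}\quad\psi\to0. \tag{12}$$

It remains to show that the solutions in $\mathcal T$ satisfying (12) form a null set. Compare two of them, the second denoted by primes. Set
$$\zeta=(A,B,Z)=(\varphi'-\varphi,\ \psi-\psi',\ |\mathbf n-\mathbf n'|),\qquad\bar u=\tfrac12(u+u').$$
Once $\psi$ and $\psi'$ are small, (11) gives the following equations, up to errors bounded by $C(\psi+\psi')|\zeta|$:
$$\dot A=w(s_0B-\bar uA)+(1-w)s_3A,\qquad\dot B=s_0A-\bar uB,\qquad\dot Z=-\bar uZ. \tag{13}$$
The linear system (13) satisfies
$$
\begin{aligned}
\tfrac d{dt}(A+B)&=(ws_0-\bar u)(A+B)+(1-w)(s_0+\bar u+s_3)A,\\
\tfrac d{dt}(A\pm wB)&=w(s_0\mp\bar u)(B\pm A)+(1-w)s_3A .
\end{aligned}
$$
Since $|\bar u|\le s_0$, it preserves the cones
$$\mathcal C=\{A\ge0,\ A+B\ge|Z|\},\qquad\mathcal C'=\{A\ge wB\ge0,\ Z=0\},$$
and $A+wB$ does not decrease in $\mathcal C'$.

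Let $\zeta_*$ be a nonzero solution of (13) in $\mathcal C'$. Its norm is bounded away from zero. The unit vectors of $\mathcal C'$ form a compact subset of the interior of $\mathcal C$. Comparison in the order defined by $\mathcal C$ therefore bounds the transition matrix of (13) by
$$\|\Phi(t,s)\|\le C|\zeta_*(t)|/|\zeta_*(s)|,\qquad t\ge s,$$
where $C$ depends only on $w$.

Suppose that both solutions satisfy $\sup_{t\ge j}\psi+\int_j^\infty\psi\le\eta$, and that at the integer time $j$ they differ only in $\varphi$. Label them so that $\zeta(j)\in\mathcal C'$, and take $\zeta_*(j)=\zeta(j)$. Variation of constants and Gronwall's inequality give $|\zeta-\zeta_*|\le(e^{C\eta}-1)|\zeta_*|$. For a fixed small $\eta$, this contradicts $(A,B)\to0$.

The states at time $j$ of solutions with this bound thus form a Borel set that meets each $\varphi$-line at most once. By Fubini's theorem it is null. Pulling back by the flow and taking the union over $j$ finishes the proof. ∎

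**Lemma A.3.** *Let $E=e^{\Theta(t)}$ solve (5), with $\Theta\in\mathfrak t$, and write tangent vectors as $e^{\Theta/2}Xe^{\Theta/2}$ with $X\in\mathfrak g$. The variational equation is $\dot X=\mathcal HX$, where $\mathcal H$ is symmetric and*
$$\langle X,\mathcal HX\rangle=\operatorname{tr}(e^{\Theta/2}Se^{\Theta/2}X^2). \tag{14}$$
*If $S=\sum s_j\Pi_{\lambda_j}$, then $T$ is invariant. With $\theta_j=\lambda_j(\Theta)$ modulo $2\pi$,*
$$\dot\Theta=-\sum s_j\sin\theta_j\,\lambda_j^\sharp,\qquad\mathcal H=-\sum s_j\cos\theta_j\,Q_j, \tag{15}$$
*where $\langle X,Q_jX\rangle=-\operatorname{tr}(\Pi_{\lambda_j}X^2)\ge0$. In this case $\mathcal H$ preserves $\mathfrak t$ and each real root space.*

*Proof.* The substitution $E=e^{\Theta/2}Ye^{\Theta/2}$ is an isometry at each time. It transforms (5) into
$$\dot Y=\operatorname{grad}\operatorname{tr}(e^{\Theta/2}Se^{\Theta/2}Y)-\tfrac12(\dot\Theta Y+Y\dot\Theta).$$
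In the normal coordinates $Y=e^X$, the last term is $-\dot\Theta+O(\|X\|^2)$. This proves (14). For $S=\sum s_j\Pi_{\lambda_j}$, the flow commutes with conjugation by $T$, and $f_S=\sum s_j\cos\theta_j$ on $T$. The remaining claims follow. ∎

**Lemma A.4.** *If $G$ has no trap, then every set of weights is saturated, and every minimal dependent set of weights is a triple.*

*Proof.* Given weights $\lambda_1,\dots,\lambda_m$, let $H$ be the identity component of the subgroup that fixes $\bigoplus V_{\lambda_j}$ pointwise. It is normalised by $T$, and its Lie algebra $\mathfrak h$ is the common kernel of the $Q_j$. For $S=\sum s_j\Pi_{\lambda_j}$, the flow commutes with left multiplication by $H$, and so descends to $H\backslash G$.

Suppose that (15) has a periodic solution with $E(0)\notin H$ whose monodromy contracts $\mathfrak h^\perp$. The period map on $H\backslash G$ then has an attracting fixed point different from the identity coset. The preimage of a small closed ball around it is a trap. Such a solution is constructed in each case to be excluded.

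*A set that is not saturated.* Its common kernel in $T$ is disconnected, whereas $T\cap H$ is connected. Some $E\notin H$ therefore has all $\theta_j=0$. Take $s_j=1$.

All sets may now be assumed saturated. In a minimal dependent set, each weight is an integer combination of the others. All coefficients of the primitive relation are therefore $\pm1$. After a choice of signs, $\sum_{j=1}^m\lambda_j=0$, with $m\ge3$. Every list of angles with sum $2\pi$ occurs on $T$.

*The case $m\ge5$.* Take $s_j=1$ and the twisted state $\theta_j=2\pi/m$. It is stationary, and $\cos\theta_j>0$.

*The case $m=4$.* Choose smooth, even, nonnegative functions $\chi_1,\dots,\chi_4$ of period one, with disjoint supports and equal distributions, scaled so that $\int_0^1\chi_j^3=1/8$. Put $y_j=\sum_l\chi_l-4\chi_j$. Then
$$\sum y_j=0,\qquad\int_0^1y_j=0,\qquad\int_0^1y_j^3=-3 .$$
Prescribe $\theta_j=\pi/2+\varepsilon y_j(t/\tau)$, with $\dot\Theta$ in the span of the $\lambda_j^\sharp$. This periodic path solves (15) with $s_j\sin\theta_j=1+\varepsilon o_j(t)$. The $o_j$ are fixed linear combinations of the derivatives of the $y_l(t/\tau)$, and so are odd. For $\varepsilon$ small relative to $\tau$, one has $\varepsilon|o_j|<1$, so that $s_j>0$. Now
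$$\mathcal H=\sum(1+\varepsilon o_j)\tan(\varepsilon y_j)\,Q_j,\qquad\int_0^\tau\mathcal H\,dt=-\varepsilon^3\tau\Big(\sum Q_j+O(\varepsilon^2)\Big).$$

By the Magnus expansion (Blanes et al., 2009), the logarithm of the monodromy is $\int\mathcal H$, plus a double integral of commutators, plus a remainder $O((\int\|\mathcal H\|)^3)$. Commutators of symmetric operators are skew, and $\int\|\mathcal H\|=O(\varepsilon\tau)$. The symmetric part of the logarithm is therefore
$$-\varepsilon^3\tau\Big(\sum Q_j+O(\varepsilon^2+\tau^2)\Big).$$
Choose $\tau$ small, and then $\varepsilon$ small. This operator is then negative definite on $\mathfrak h^\perp$, so the monodromy contracts that space. ∎

**Lemma A.5.** *Suppose that the weights of $G$ form a single triple, and that $\lambda_3$ is also a root. Then $G$ has a trap.*

*Proof.* Let $\mathcal D\subset T$ be the open triangle $0<\theta_j<\pi$, $\sum\theta_j=2\pi$, and let $\omega$ be its point with $\theta_j=2\pi/3$. Consider all solutions of (5), with $S$ piecewise continuous and positive semidefinite, that start and end at $\omega$. Let $\Sigma$ be the closure of the set of their monodromies on $\mathfrak g$. It is a semigroup.

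It suffices to show that each $X\in\mathfrak g$ is annihilated by some element of $\Sigma$. An element of minimal rank is then zero, so some loop has a contracting monodromy, and a small ball around $\omega$ is a trap.

*Step 1: reduction to $X\in\mathfrak t$.* Let $\mathfrak h=\{X\in\mathfrak g:XV_0=0\}$. If $S$ is the projector onto $V_0$, then $\omega$ is stationary, and (14) is negative semidefinite with kernel $\mathfrak h$. Long waiting times show that $\mathbb P_{\mathfrak h}\in\Sigma$.

By the representation theory of $\mathfrak{sl}_2$, the algebra $\mathfrak h$ is the sum of $\mathfrak t$ and the spaces of those roots that are not weights. As noted in the proof of Theorem 4.2, such roots have the form $\lambda_i-\lambda_j$. They are trivial on $\omega$, so the connected group $H$ with Lie algebra $\mathfrak h$ centralises $\omega$. Conjugating loops shows that $\Sigma$ is invariant under conjugation by $\operatorname{Ad}H$. After applying $\mathbb P_{\mathfrak h}$ and conjugating, one may assume that $X\in\mathfrak t$.

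*Step 2: steering $X$ into $\ker\lambda_3$.* In $\mathcal D$, use the controls $u_j=s_j\sin\theta_j\ge0$ in (15). The vectors $\lambda_j^\sharp$ sum to zero, so any two points of $\mathcal D$ can be joined. Put $d_j=\dim V_{\lambda_j}$. The metric on $\mathfrak t$ is $\sum d_j\lambda_j^2$, which gives
$$\gamma_{ij}:=\langle\lambda_i^\sharp,\lambda_j^\sharp\rangle=-\Big(d_id_j\sum_l d_l^{-1}\Big)^{-1}<0,\qquad i\ne j .$$

Consider the closed path with successive sides $-\ell\lambda_1^\sharp$, $-\ell\lambda_2^\sharp$, $-\ell\lambda_3^\sharp$, where $\ell=(\pi-3\varepsilon)/\sum_{i<j}|\gamma_{ij}|$. With this length it can be placed so that side $j$ starts at $\theta_j=\pi-\varepsilon$. That is the maximum of $\theta_j$ on the path, so the path lies in $\mathcal D$.

On side $j$, use only $u_j$. The component of a tangent vector along $\lambda_j^\sharp$ is multiplied by $\sin(\varepsilon+\ell\gamma_{jj})/\sin\varepsilon$, and its orthogonal component in $\mathfrak t$ is unchanged. These factors tend to infinity as $\varepsilon\to0$. Divided by their product, the monodromy $M$ on $\mathfrak t$ tends to a product of three rank-one projectors, with trace
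$$\frac{\gamma_{12}\gamma_{23}\gamma_{31}}{\gamma_{11}\gamma_{22}\gamma_{33}}<0 .$$
For small $\varepsilon$, therefore, $\operatorname{tr}M<0<\det M$. By the Cayley–Hamilton theorem, a positive combination of $I$, $M$ and $M^2$ vanishes.

Fix any $E_*\in\mathcal D$. Travel from $\omega$ to this closed path, traverse it zero, one or two times, and then travel to $E_*$. The three final values of $\lambda_3(X)$ cannot all have the same strict sign. After time is rescaled to $[0,1]$, the controls $u$ joining $\omega$ to $E_*$ within $\mathcal D$ form a convex set. By continuity, one of them ends with $\lambda_3(X)=0$.

*Step 3: turning $X$ out of $\mathfrak h$.* Let $K$ be the centraliser of the circle $\ker\lambda_3\subset T$. Its roots are $\pm\lambda_3$, and $K\cong\mathbf U(2)$ with diagonal characters $\lambda_1$ and $-\lambda_2$. Under $K$, the space $V_{\lambda_1}\oplus V_{\lambda_2}$ consists of $m$ copies of $\mathbb C^2$. The space $V_{\lambda_3}\oplus V_0$ consists of $m'$ copies of the adjoint representation $\mathbb R^3$ and a trivial summand. The line $\ker\lambda_3\subset\mathfrak t$ is spanned by $iI_2$.

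Let $\sigma_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and let $B$ act as $\sigma_1/(2m)$ on each $\mathbb C^2$ and as zero elsewhere. Choose $E_*$ with $\theta_1=\theta_2$ and $\cos\theta_1=-\eta$, where $\eta>0$ is small. For $\nu=\pm1$, put
$$S=\Pi_{\lambda_1}+\Pi_{\lambda_2}+\nu B+\frac1{2\eta}\Pi_{\lambda_3}.$$
This matrix is positive semidefinite. The three numbers $s_j\sin\theta_j$ are equal, and $e^{\Theta/2}Be^{\Theta/2}=B$ is symmetric, so $E_*$ is stationary for both signs.

The form (14) is invariant under conjugation by the centre of $K$ and by $\sigma_1\in K$. Thus $\mathcal H$ preserves their common fixed space, which is the plane $X=ixI_2+iy\sigma_1$. On this plane,
$$\langle X,\mathcal HX\rangle=2\eta x^2-4\nu xy+y^2/\eta,\qquad\|X\|^2=4mx^2+(4m+8m')y^2 .$$
For small $\eta$, the matrix of $\mathcal H$ in the corresponding orthonormal basis has diagonal entries $h_1<h_2$ and off-diagonal entry $-\nu h_0$, with $h_0>0$. The slope $r$ of $X$ in this basis obeys
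$$\dot r=(h_2-h_1)r-\nu h_0(1-r^2).$$
Starting from $r=0$, the choice $\nu=-1$ reaches $r=1$ in finite time. The choice $\nu=1$ then reaches $r=\infty$ in finite time.

At that moment $X$ is a multiple of $i\sigma_1$, so it lies in the root space of $\lambda_3$. Return to $\omega$ by (15), which preserves this root space. It is orthogonal to $\mathfrak h$, so a final application of $\mathbb P_{\mathfrak h}$ annihilates $X$. ∎
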